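# Overshoot of Matrix-Scaled Consensus over Undirected Networks: An Algebraic Dichotomy and All Attainable Logarithmic Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single integrators running the matrix-scaled consensus algorithm converge over every fixed connected undirected network. This paper studies how large their states can become on the way. For a compact set $\mathcal S$ of definite $d\times d$ scaling matrices, let $\Gamma_n$ be the worst amplification of the largest agent state over networks of at most $n$ agents. Let $\nu$ be the least integer such that a common real basis makes $\mathcal S$ block triangular with $\nu+1$ symmetric diagonal blocks. First, if no such basis exists, $\Gamma_n$ grows at least as a power of $n$. Otherwise, it lies between constant multiples of $(\ln n)^{\nu/2}$ and $(\ln n)^{\nu/2+1/4}$. Second, $\Gamma_n$ is bounded exactly when $\mathcal S$ is simultaneously diagonalizable over the reals. Third, for each $d\ge2$ we find all $\alpha$ such that some compact $\mathcal S$ has $\Gamma_n$ of order $(\ln n)^\alpha$. These exponents form three isolated points and $d-2$ disjoint intervals. All lower bounds hold on binary trees with unit weights.

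**Index Terms:** multi-agent systems, matrix-scaled consensus, transient performance, scalability.

## I. Introduction

Consensus algorithms are a basic tool for coordinating vehicles, sensors and other networked systems [1]. In the standard algorithm, the states stay in the convex hull of their initial values. Hence the agents need no more room in a large network than in a small one. The scaled states in Roy's scalar scaled consensus model [2] have the same property.

Matrix-scaled consensus (MSC), introduced in [3], gives each agent a positive or negative definite scaling matrix. Trinh, Vu, Le-Phan and Nguyen [4] develop the model over undirected networks. They design formations from axis scalings, rotations, shears and translations, and they note that an agent's computational cost does not grow with the size of a sparse network. Shang [5] modifies the protocol to enforce state constraints. For rotations, the limit itself can lie far from the initial states [6]. These works do not bound the transient of the original algorithm in terms of network size. For other protocols, size is known to affect coherence [7] and stability [8], and serial consensus [9] was designed to have size-independent transients.

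In this paper, we ask how far the convergence theorem of [3], [4] can be strengthened toward a size-independent bound, for an arbitrary compact set $\mathcal S$ of scaling matrices. First, we prove that the worst overshoot is either polylogarithmic or polynomial in $n$. An algebraic invariant, the *depth* of $\mathcal S$, decides which. In the first case it gives the order up to a factor $(\ln n)^{1/4}$. Second, we show that the overshoot is bounded only if a common change of coordinates splits MSC into $d$ scalar scaled consensus systems. Third, we prove that the attainable exponents of $\ln n$ in dimension $d\ge2$ are exactly

$$
\mathcal E_d=\Big\{0,\ \frac14,\ \frac{d-1}2\Big\}\ \cup\ \bigcup_{\nu=1}^{d-2}\Big[\frac\nu2,\ \frac\nu2+\frac14\Big]. \tag{1}
$$

In the plane, these are $0$, $1/4$ and $1/2$. In three dimensions, every exponent in $[1/2,3/4]$ occurs, and none in $(3/4,1)$ does. The sets that we use to fill the intervals are infinite.

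The closest mathematical precedent is Brenner's theorem [10]: a constant-coefficient symmetric hyperbolic system is well posed in $L^p$, $p\ne2$, only if its matrices commute. We borrow its idea that noncommutativity causes dispersion. Our upper bounds start from the sector inequality of Bakry [11] and Liskevich and Perelmuter [12]. Polynomial growth of products of block triangular matrices also appears in the study of marginally unstable switched systems [13], [14]. Here the network is fixed, and the products run along its levels.

Section II states the problem, and Section III introduces the depth. Sections IV and V prove the upper and lower bounds. Section VI determines the attainable exponents, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\imath^2=-1$, and $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm. For a stacked vector $y=(y_i)$, let $\|y\|_\infty=\max_i\|y_i\|$, and let $|y|^2$ be the vector with entries $\|y_i\|^2$. Inequalities between vectors are entrywise. A real matrix $S$, not necessarily symmetric, is positive definite if $x^\top Sx>0$ for all real $x\ne0$. We put $\operatorname{sign}(S)=\pm1$ if $\pm S$ is positive definite, and $|S|=\operatorname{sign}(S)S$.

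Positive constants $c,C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $\mathcal S$ but never on the network. Throughout, $n\ge3$ and

$$K=\sqrt{\ln n},\qquad \delta=1/K .$$

### B. Graph theory

Graphs are fixed, connected and undirected, with positive edge weights $w_{ij}$. The Laplacian acts on stacked vectors by $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$. For $t>0$, the matrix $P_t=e^{-tL}$ has positive entries and unit row sums.

The complete binary tree of height $N$ has levels $0,\dots,N$ and $2^{N+1}-1$ vertices. We always give it unit weights.

### C. The multi-agent system and the objective

Let $\mathcal S\subset\mathbb R^{d\times d}$ be a nonempty compact set of matrices, each positive or negative definite. The MSC algorithm is

$$\dot x_i=-\operatorname{sign}(S_i)\sum_jw_{ij}(S_ix_i-S_jx_j),\qquad S_i\in\mathcal S .$$

With $y_i=S_ix_i$ and $M_i=|S_i|^{-1}$, it becomes

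$$M_i\dot y_i+(Ly)_i=0,\qquad M_i\in\mathcal M:=\{|S|^{-1}:S\in\mathcal S\}. \tag{2}$$

The *overshoot* of a network is the supremum of $\|y(t)\|_\infty/\|y(0)\|_\infty$ over $t\ge0$ and $y(0)\neq0$. Our objective is to estimate $\Gamma_n$, the supremum of the overshoot over all graphs with at most $n$ vertices and all assignments $S_i\in\mathcal S$. Clearly $\Gamma_n\ge1$.

**Remark II.1.** Measuring $x$ instead of $y$, or changing the basis of $\mathbb R^d$ for all agents, changes $\Gamma_n$ by at most a constant factor. The same holds if we measure distances to the virtual consensus point $(\sum_iM_i)^{-1}\sum_iM_iy_i(0)$. Indeed, this point has norm at most $C\|y(0)\|_\infty$, and subtracting it preserves (2).

## III. The Depth of a Set of Scaling Matrices

### A. Definition and algebraic properties

The *depth* $\nu$ of $\mathcal S$ is the least integer such that, in some basis of $\mathbb R^d$, all matrices of $\mathcal S$ are block upper triangular for one partition into $\nu+1$ blocks, with symmetric diagonal blocks. If no such basis exists, $\nu=\infty$. The sets $\mathcal S$ and $\mathcal M$ have the same depth.

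Let $\mathcal A$ be the complex algebra generated by $I$ and $\mathcal M$. Let $\mathcal J$ be its radical, that is, its largest nilpotent ideal, and put $\mathcal J^0=\mathcal A$. A *word of length $q$* is a product of $q$ factors $e^{-\imath tM}$, each with its own $M\in\mathcal M$ and $t\in[0,1]$. Differentiation in the parameters $t$ shows that the words span $\mathcal A$.

We use two standard facts.

* **(F1)** A compact semigroup of invertible matrices is a group, and it is unitary for some inner product.
* **(F2)** A matrix algebra closed under adjoints has no nonzero nilpotent ideal.

**Lemma III.1.** *Suppose that some complex basis makes $\mathcal M$ block upper triangular with Hermitian diagonal blocks. Then $\mathcal J$ consists of the elements of $\mathcal A$ with zero diagonal blocks, and $\nu=\max\{k:\mathcal J^k\ne0\}$.*

*Proof.* The elements with zero diagonal blocks form a nilpotent ideal. The quotient is generated by Hermitian matrices, so this ideal is $\mathcal J$ by (F2). The images of the words in the quotient are unitary, and their closure is a compact group.

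Let $k$ be maximal with $\mathcal J^k\neq0$. The subspaces $\mathcal J^j\mathbb C^d$ are invariant under $\mathcal A$ and under complex conjugation. The compact group acts on each of their $k+1$ successive quotients. By (F1), each quotient has an inner product for which $\mathcal M$ is self-adjoint. Its real part makes $\mathcal M$ symmetric on the corresponding real quotient. Thus $\nu\le k$. Applying the first claim to a basis that realizes $\nu$ gives $\mathcal J^{\nu+1}=0$, so $k\le\nu$. ∎

When $\nu<\infty$, we work in a basis that realizes $\nu$ and number the blocks $0,\dots,\nu$. The eigenvalues of the diagonal blocks then lie in a fixed compact subset of $(0,\infty)$.

### B. Growth and dispersion of words

The next lemma, proved in Appendix A, connects the depth to growth.

**Lemma III.2.**

1. *If $\nu=\infty$, some word has spectral radius greater than one.*
2. *If $\nu<\infty$, then for every large $q$ some word of length $q$ has norm at least $cq^\nu$.*

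This growth is stable under perturbations that respect the block structure.

**Lemma III.3.** *Let $\mathcal M$ be block upper triangular with $\nu+1$ symmetric diagonal blocks, where $\nu$ need not be minimal. Let $q\ge1$ and $U=F_1\cdots F_m$, where $F_j=e^{-\imath t_jM_j}$, $M_j\in\mathcal M$, $t_j\ge0$ and $\sum t_j\le5q$.*

1. *If the matrices $E_j$ are block upper triangular and $\eta=\sum_j\|E_j-F_j\|\le1$, then $\|E_1\cdots E_m-U\|\le C\eta q^\nu$.*
2. *If $M\in\mathcal M$ and $0\le t\le q$, then $\|Ue^{-\imath tM}\|\ge\|U\|-Ctq^{\nu-1}$.*

*Proof.* Put $\Delta=\operatorname{blkdiag}(I,qI,\dots,q^\nu I)$ and $\|X\|_q=\|\Delta X\Delta^{-1}\|$. Then $\|X\|\le q^\nu\|X\|_q$. For block upper triangular $X$, we also have $\|X\|_q\le C\|X\|$.

The matrix $\Delta M\Delta^{-1}$ is within $C/q$ of the symmetric block diagonal part of $M$. Hence $e^{-\imath tM}=Q+X$, where $Q$ is block diagonal and unitary and $\|X\|_q\le e^{Ct/q}-1$. All products of consecutive $F_j$, or of consecutive $E_j$, are therefore bounded in $\|\cdot\|_q$. Telescoping gives part 1. Part 2 follows from $\|UQ\|=\|U\|$ and $\|UX\|\le q^\nu\|U\|_q\|X\|_q$. ∎

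The last lemma of this section describes dispersion. Its proof is in Appendix B.

**Lemma III.4.** *Let $H_{\rm a},H_{\rm b}$ be noncommuting real symmetric matrices, and let $W(\xi)=e^{-\imath\xi H_{\rm a}}e^{-\imath\xi H_{\rm b}}$. On some open interval in $(0,1)$ there are a smooth real function $\psi$ and a smooth unit vector $\varphi$ such that $W\varphi=e^{-\imath\psi}\varphi$ and the following holds. For every nonzero smooth function $a$ compactly supported in the interval, there are $c,C_1>0$ with*

$$\int_{|\tau|\le C_1j}\Big|\int e^{\imath(\xi\tau-j\psi(\xi))}a(\xi)\,d\xi\Big|\,d\tau\ge c\sqrt j\qquad\text{for all large }j. \tag{3}$$

## IV. Upper Bounds over Arbitrary Undirected Networks

### A. Estimates in complex time

Solutions of (2) are entire functions of time, and we estimate them on rays near the positive axis. Put $p=1/\sin^2(\delta/2)$. Then $p>2$, $1-2/p=\cos\delta$ and $n^{1/p}\le e^{1/4}$.

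The following is a Hilbert-space form of the inequality in [11], [12]. Inner products are linear in the first argument.

**Lemma IV.1.** *For vectors $Y_i$ in a complex Hilbert space and $|\theta|\le\delta$,*

$$\operatorname{Re}\Big(e^{\imath\theta}\sum_i\|Y_i\|^{p-2}\langle(LY)_i,Y_i\rangle\Big)\ge0 .$$

*Proof.* For an edge $\{i,j\}$, put $h=Y_i-Y_j$ and $X=Y_j+th$. The edge contributes $w_{ij}\int_0^1\frac d{dt}\langle h,\|X\|^{p-2}X\rangle\,dt$ to the sum. With $\zeta=\langle h,X\rangle/\|X\|$, the integrand is

$$\|X\|^{p-2}\Big(\|h\|^2-|\zeta|^2+\tfrac p2\big(|\zeta|^2+\zeta^2\cos\delta\big)\Big).$$

Its product with $e^{\imath\theta}$ has nonnegative real part, because $|\zeta|\le\|h\|$ and $\cos\theta\ge\cos\delta>0$. ∎

For a stacked entire function $f$, define

$$[f]_{\theta,T}=\max_i\Big(\frac1T\int_0^T\|f_i(\tau e^{\imath\theta})\|^2d\tau\Big)^{1/2},\qquad \|f\|_{(\gamma)}=\sup_{|\theta|\le\gamma,\ T>0}[f]_{\theta,T}.$$

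The *uniform versions* of these quantities use the maximum over $\tau\in[0,T]$ in place of the root mean square.

**Lemma IV.2.** *Let the $H_i$ be symmetric with eigenvalues in a fixed interval $[h_-,h_+]\subset(0,\infty)$. Let $z,f$ be complex entire functions with $H_i\dot z_i+(Lz)_i=f_i$. For $|\theta|\le\delta$ and $T>0$,*

$$[z]_{\theta,T}\le C\big(\|z(0)\|_\infty+T[f]_{\theta,T}\big).$$

*If all $H_i$ are diagonal, the uniform version also holds.*

*Proof.* Regard $Y_i(\tau)=e^{-\tau/T}z_i(\tau e^{\imath\theta})$ as an element of $L^2(0,T)$. It satisfies

$$H_i(Y_i'+Y_i/T)+e^{\imath\theta}(LY)_i=F_i,\qquad \|F_i\|^2\le T[f]_{\theta,T}^2 .$$

Symmetry gives $\operatorname{Re}\langle H_iY_i',Y_i\rangle\ge-\frac12h_+\|z_i(0)\|^2$. Pair the equation with $\|Y_i\|^{p-2}Y_i$, sum over $i$, and apply Lemma IV.1 together with

$$\|F_i\|\|Y_i\|\le\frac{h_-}{2T}\|Y_i\|^2+\frac T{2h_-}\|F_i\|^2 .$$

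The result is

$$\sum_i\|Y_i\|^p\le R\sum_i\|Y_i\|^{p-2},\qquad R=CT\big(\|z(0)\|_\infty^2+T^2[f]^2_{\theta,T}\big).$$

Hölder's inequality gives $\max_i\|Y_i\|^2\le n^{2/p}R$, which proves the first claim.

In the diagonal case, treat each coordinate separately, so that $H_i=h_i$ is scalar. Along the ray, Lemma IV.1 gives

$$\frac1p\frac d{d\tau}\sum_ih_i|z_i|^p\le\sum_i|z_i|^{p-1}|f_i|.$$

Thus $(\sum_ih_i|z_i|^p)^{1/p}$ grows at rate at most $Cn^{1/p}\|f\|_\infty$. Integration proves the second claim. ∎

Let $Df(t)=t\dot f(t)$ and $0<\gamma'<\gamma\le\delta$. Apply Cauchy's formula to $\zeta\mapsto f(\zeta t)$ on the circle $|\zeta-1|=\sin(\gamma-\gamma')$. In both versions of the norm, this gives

$$\|Df\|_{(\gamma')}\le\frac{\|f\|_{(\gamma)}}{\sin(\gamma-\gamma')}. \tag{4}$$

For $t>0$, the mean value inequality on the disc with center $t$ and radius $t\sin\gamma$ gives

$$\|f_i(t)\|^2\le\frac1{\pi t^2\sin^2\gamma}\int_{-\gamma}^{\gamma}\int_0^{2t}\|f_i(\tau e^{\imath\theta})\|^2\,\tau\,d\tau\,d\theta\le\frac C\gamma\|f\|^2_{(\gamma)}. \tag{5}$$

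### B. Bounds in terms of the depth

**Theorem IV.1.** *Let $\mathcal S$ be a compact set of definite matrices with depth $\nu$.*

1. *In all cases, $\Gamma_n\le C\sqrt n$.*
2. *If $\nu<\infty$, then $\Gamma_n\le C(\ln n)^{\nu/2+1/4}$.*
3. *If $\mathcal S$ is simultaneously triangularizable over $\mathbb R$, then $\Gamma_n\le C(\ln n)^{\nu/2}$.*

*Proof.* (1) Use the original basis and let $M=\operatorname{blkdiag}(M_i)$. By compactness, there is $\gamma>0$ such that $|x^*Mx|\ge c\|x\|^2$ and $|\arg x^*Mx|\le\pi/2-2\gamma$ for all complex $x\neq0$. Since $x^*Lx\ge0$,

$$|x^*(sM+L)x|\ge c|s|\|x\|^2\qquad\text{for }|\arg s|\le\pi/2+\gamma .$$

Thus $\|(sI+M^{-1}L)^{-1}\|\le C/|s|$ on this sector. Integrate $e^{st}(sI+M^{-1}L)^{-1}$ along its boundary, passing to the right of the origin on an arc of radius $1/t$. This gives $\|e^{-tM^{-1}L}\|\le C$, and the claim follows.

(2) Let $\|y(0)\|_\infty\le1$. Write $y^0,\dots,y^\nu$ for the block components of $y$, and put $\gamma_a=\delta-(\nu-a)\delta/(2\nu+2)$. We show by downward induction that

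$$\|y^a\|_{(\gamma_a)}\le CK^{\nu-a}. \tag{6}$$

For $a=\nu$, this is Lemma IV.2. For $a<\nu$, we have

$$M_i^{aa}\dot y_i^a+(Ly^a)_i=-\dot f_i,\qquad f_i=\sum_{b>a}M_i^{ab}y_i^b,$$

where $\|f\|_{(\gamma_{a+1})}\le CK^{\nu-a-1}$.

Let $z$ solve $M_i^{aa}\dot z_i+(Lz)_i=f_i$ with $z(0)=0$. Lemma IV.2 bounds $z/t$ on each dyadic interval $[2^{-k-1}T,2^{-k}T]$ of a ray. Summing these bounds yields $\|z/t\|_{(\gamma_{a+1})}\le C\|f\|_{(\gamma_{a+1})}$. Since $\dot z=z/t+D(z/t)$, inequality (4) gives $\|\dot z\|_{(\gamma_a)}\le CK^{\nu-a}$. The function $y^a+\dot z$ solves the homogeneous equation with bounded initial data, so Lemma IV.2 completes the induction.

Finally, $\gamma_a\ge\delta/2$. Hence (5) and (6) give $\|y(t)\|_\infty\le CK^{\nu+1/2}$.

(3) By Lemma III.1 applied to a triangular basis, $\nu$ is finite and all commutators lie in $\mathcal J$. In a basis realizing $\nu$, the symmetric diagonal blocks therefore commute, and we may take them diagonal. The proof of (6) then works with the uniform norms, and (5) is not needed. ∎

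## V. Lower Bounds over Binary Trees

### A. From trees to words

Assign a matrix $M_k\in\mathcal M$ to all vertices at level $k$ of the binary tree of height $N$. Let $\Gamma$ be the overshoot of this network. On states that depend only on the level,

$$(Ly)_0=2y_0-2y_1,\qquad (Ly)_k=3y_k-y_{k-1}-2y_{k+1},\qquad (Ly)_N=y_N-y_{N-1}, \tag{7}$$

where $0<k<N$.

For a large integer $\ell$ and $\xi\in[0,1]$, put $s=\ell^{-2}+\imath\xi/\ell$. Define

$$B_{-1}=I,\qquad 2B_k=3I+sM_k-B_{k-1}^{-1},$$

$$R_k(\xi)=B_0^{-1}\cdots B_{k-1}^{-1},\qquad U_k(\xi)=e^{-\imath\xi M_0/\ell}\cdots e^{-\imath\xi M_{k-1}/\ell}.$$

**Lemma V.1.** *For large $\ell$, the following statements hold uniformly in $N$, $\xi$ and the assignment.*

1. *$R_k=E_0\cdots E_{k-1}B_{k-1}$, where all factors lie in $\mathcal A$, $B_{k-1}=I+O(1/\ell)$, and $E_j=e^{-\imath\xi M_j/\ell}+O(\ell^{-2})$.*
2. *$\sum_{k<N}\|R_k(\xi)\|\le C\Gamma\ell^2$.*
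3. *If the functions $\chi_k:\mathbb R\to\mathbb C^d$ are supported in $[0,1]$ and uniformly bounded in $C^2$, then for every real $\tau$,*

$$\sum_{k<N}\Big\|\int e^{\imath\xi\tau}R_k(\xi)\chi_k(\xi)\,d\xi\Big\|\le C\Gamma\ell .$$

*Proof.* (1) Let $m=\max_{M\in\mathcal M}\|M\|$, and take $\ell$ so large that $2m|s|\le1/3$. If $\|B_{k-1}-I\|\le2m|s|$, then $\|B_{k-1}^{-1}-I\|\le3m|s|$, and so $\|B_k-I\|\le2m|s|$. The recursion is therefore well defined.

Put $E_j=B_{j-1}B_j^{-2}$. The product telescopes as claimed. The recursion gives $2(B_j-I)=sM_j+(B_{j-1}-I)+O(|s|^2)$, so $E_j=I-sM_j+O(|s|^2)$.

(2) Write the root state as $y_0(t)=\sum_kg_k(t)M_ky_k(0)$. Choosing signed coordinate vectors as initial states shows that $\sum_k\|g_k(t)\|\le C\Gamma$. The Laplace transforms therefore satisfy $\sum_k\|\hat g_k(s)\|\le C\Gamma\ell^2$.

The matrices $\hat g_k$ form the first block row of $(s\operatorname{blkdiag}(M_k)+L)^{-1}$, with $L$ as in (7). Thus

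$$\hat g_0(2I+sM_0)-\hat g_1=I,\qquad \hat g_k(3I+sM_k)-\hat g_{k+1}=2\hat g_{k-1}\quad(0<k<N).$$

Induction on $k$ gives the exact identity

$$R_k=2\hat g_kB_k-\hat g_{k+1}\qquad(0\le k<N), \tag{8}$$

which proves part 2.

(3) Split (8) into $2\hat g_k-\hat g_{k+1}$ and $2\hat g_k(B_k-I)$. The second part contributes at most $C\Gamma\ell^2/\ell$. For the first, two integrations by parts in $\xi$ give

$$\Big\|\int e^{\imath\xi\tau}\hat g_k(s)\chi_k(\xi)\,d\xi\Big\|\le C\int_0^\infty\frac{\|g_k(t)\|}{1+(\tau-t/\ell)^2}\,dt,$$

and likewise with $g_{k+1}$. Summing over $k$ gives $C\Gamma\ell$. ∎

### B. Bounds in terms of the depth

We *realize* a word on the tree by replacing each factor $e^{-\imath tM}$, in order from the root, with $\lceil t\ell\rceil$ consecutive levels carrying $M$.

**Theorem V.1.** *Let $\mathcal S$ be a compact set of definite matrices with depth $\nu$. The following bounds hold even if only complete binary trees with unit weights are allowed.*

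1. *If $\nu=\infty$, then $\Gamma_n\ge cn^\mu$ for some $\mu>0$ depending on $\mathcal S$.*
2. *If $\nu<\infty$, then $\Gamma_n\ge c(\ln n)^{\nu/2}$.*
3. *If $\nu=0$ and two matrices of $\mathcal S$ do not commute, then $\Gamma_n\ge c(\ln n)^{1/4}$.*

*Proof.* Each part constructs a sequence of trees. For large $n$, we use the largest one with at most $n$ vertices, whose height is $\Theta(\ln n)$. Small $n$ is covered by $\Gamma_n\ge1$.

(1) By Lemma III.2, some word $W$ has spectral radius greater than one. Choose $\rho$ strictly between one and this radius, different from the modulus of every eigenvalue.

Split $\mathbb C^d$ into the spectral subspaces of $W$ outside and inside the circle of radius $\rho$, and write $x=x^++x^-$. In suitable norms, $W$ expands the first subspace by more than $\rho$ and the second by less than $\rho$. Every matrix close enough to $W$ then preserves the cone $\|x^-\|\le\|x^+\|$ and multiplies $\|x^+\|$ there by at least $\rho$. A product of $j$ such matrices has norm at least $c\rho^j$.

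Realize $W$ periodically, with period $k_0=O(\ell)$, and take $\xi=1$. By Lemma V.1(1), the product of the $E_k$ over any period is $W+O(1/\ell)$. Fix $\ell$ large. Then $\|R_{jk_0}\|\ge c\rho^j$. For $N=jk_0+1$, Lemma V.1(2) gives $\Gamma\ge c\rho^j$, which is at least a positive power of the number of vertices, up to a constant.

For the other two parts, let $\ell=\kappa q$ and $N\le5q\ell$, where $\kappa$ is a large integer and $q\to\infty$. Until $\kappa$ is fixed, constants do not depend on it. Lemmas V.1(1) and III.3(1) give

$$\|R_k(\xi)-U_k(\xi)\|\le Cq^\nu/\kappa\qquad(k<N). \tag{9}$$

(2) We may assume $\nu\ge1$. Take a word of length $q$ with norm at least $c_0q^\nu$. Its realization uses $k_0\le q\ell$ levels. Fill the remaining levels, up to $N=2q\ell$, with one matrix of $\mathcal M$.

Rounding changes each factor of the word by $O(1/\ell)$. Lemma III.3(1) therefore gives $\|U_{k_0}(1)\|\ge(c_0-C/\kappa)q^\nu$. Fix $\kappa$ large and $c_1\in(0,1)$ small. By Lemma III.3(2) and (9),

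$$\|R_k(1)\|\ge c_0q^\nu/2\qquad\text{for }k_0\le k<k_0+c_1q\ell .$$

Lemma V.1(2) now gives $\Gamma\ge cq^\nu$. Since $N=\Theta(q^2)$, the claim follows.

(3) Take noncommuting symmetric $H_{\rm a},H_{\rm b}\in\mathcal M$, and let $W,\psi,\varphi,a$ be as in Lemma III.4. After permuting coordinates, $a\varphi_1$ is not identically zero. Let $N=4q\ell$, and alternate $\ell$ levels of $H_{\rm a}$ with $\ell$ levels of $H_{\rm b}$.

For $k=2j\ell+r$ with $0\le r<2\ell$, we have $U_k=W^jW_r$. Here $W_r=e^{-\imath\xi t_1H_{\rm a}}e^{-\imath\xi t_2H_{\rm b}}$ for some $t_1,t_2\in[0,1]$. Put

$$\chi_k=aW_r^{-1}\varphi\quad\text{if }q\le j<2q,\qquad\chi_k=0\quad\text{otherwise}. \tag{10}$$

These functions are uniformly bounded in $C^2$. For each of the $2q\ell$ selected levels, (9) shows that the first coordinate of $R_k\chi_k$ is $e^{-\imath j\psi}a\varphi_1+O(1/\kappa)$.

Integrate Lemma V.1(3) over $|\tau|\le2C_1q$. By (3), applied to $a\varphi_1$, each main term contributes at least $c\sqrt q$. By Plancherel's theorem and the Cauchy–Schwarz inequality, each error contributes at most $C\sqrt q/\kappa$. Hence

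$$2q\ell\,(c-C/\kappa)\sqrt q\le C\Gamma\ell q .$$

Fixing $\kappa$ large gives $\Gamma\ge c\sqrt q\ge cN^{1/4}$. ∎

## VI. The Attainable Growth Rates

### A. Scaling matrices with a tunable exponent

Theorems IV.1 and V.1 leave a window of width $1/4$ for the exponent. We now show that every point of this window occurs when $\nu\ge1$.

Let $Z$ be the $\nu\times\nu$ matrix with ones on the superdiagonal and zeros elsewhere. With coordinate vectors $e_\nu\in\mathbb R^\nu$ and $e_1\in\mathbb R^2$, define

$$M(\sigma,H)=\begin{bmatrix}I_\nu+Z&\sigma e_\nu e_1^\top\\0&H\end{bmatrix},\qquad H_{\rm a}=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad H_{\rm b}=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

For $0\le\beta\le1/2$, with the convention $0^0=1$, let

$$\mathcal M_{\nu,\beta}=\{M(0,H_{\rm a}),\,M(0,H_{\rm b})\}\cup\{M(\varepsilon^\beta,(1+\varepsilon)I_2):0\le\varepsilon\le1\}.$$

This set is compact. In each member, $H-I$ is positive semidefinite and $0\le\sigma\le1$. Since $\sum_k|x_kx_{k+1}|<\|x\|^2$ for $x\neq0$, every member is positive definite, and so is its inverse.

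**Theorem VI.1.** *Let $\nu\ge1$ and $0\le\beta\le1/2$. The set $\mathcal S=\{M^{-1}:M\in\mathcal M_{\nu,\beta}\}$, in dimension $\nu+2$, satisfies*

$$\Gamma_n=\Theta\big((\ln n)^{\nu/2+1/4-\beta/2}\big).$$

The parameter $\varepsilon$ makes the two blocks propagate at different speeds, which limits their interaction. It also sets their coupling $\varepsilon^\beta$. The worst balance occurs at $\varepsilon$ of order $1/K$. To prove this over all graphs, we need the following estimate, proved in Appendix C.

**Lemma VI.1.** *On every graph with at most $n$ vertices, for every integer $k\ge0$, time $t>0$ and real vector $g$,*

$$|t^kL^kP_tg|^2\le C_kK^{2k}P_t|g|^2,$$

*where $C_k$ depends only on $k$.*

*Proof of Theorem VI.1.*

*(i) Lower bound.* Let $\ell=\kappa q$ and $\varepsilon=1/\ell$. Assign $M(\varepsilon^\beta,(1+\varepsilon)I)$ to the first $q\ell$ levels. Below them, alternate $\ell$ levels of $M(0,H_{\rm a})$ with $\ell$ levels of $M(0,H_{\rm b})$, up to $N=5q\ell$. At level $k=q\ell+2j\ell+r$, use the test function (10), preceded by $\nu$ zero coordinates.

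Here $\varphi_1$ never vanishes. Otherwise $(0,1)^\top$ would be an eigenvector of $e^{-\imath\xi H_{\rm b}}$, which is false for $0<\xi<1$.

Let $T=\operatorname{blkdiag}(\varepsilon^\beta I_\nu,I_2)$. Then $R_k=TR_k'T^{-1}$, where $R_k'$ is computed with $M(1,(1+\varepsilon)I)$ on the first $q\ell$ levels. This matrix is within $1/\ell$ of $M(1,I)$. Lemmas V.1(1) and III.3(1), applied to $\mathcal M_{\nu,0}$, therefore give

$$R_k'\chi_k=e^{-\imath\xi qM(1,I)}\begin{bmatrix}0\\e^{-\imath j\psi}a\varphi\end{bmatrix}+O(q^\nu/\kappa).$$

The first coordinate of $R_k\chi_k$ is thus

$$\varepsilon^\beta q^\nu\Big(e^{-\imath\xi q-\imath j\psi}\,\frac{(-\imath\xi)^\nu}{\nu!}\,a\varphi_1+O(1/\kappa)\Big).$$

Integrate Lemma V.1(3) over $|\tau-q|\le2C_1q$, and apply (3) with amplitude $\xi^\nu a\varphi_1$. As in Theorem V.1(3), a large fixed $\kappa$ gives $\Gamma\ge c\varepsilon^\beta q^{\nu+1/2}$. Hence $\Gamma_n\ge cK^{\nu+1/2-\beta}$.

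*(ii) An energy estimate.* Consider any network, with $M_i=M(\sigma_i,H_i)$ and $\|y(0)\|_\infty\le1$. Write $y_i=(v_i,u_i)\in\mathbb R^\nu\times\mathbb R^2$. Then $H_i\dot u_i+(Lu)_i=0$. Lemma IV.2 and inequalities (4) and (5) give

$$\|Du\|_{(\delta/2)}\le CK,\qquad\|u(t)\|_\infty^2\le CK,\qquad\|Du(t)\|_\infty^2\le CK^3. \tag{11}$$

Let $e[u]$ be the nonnegative vector with entries $u_i^\top(H_i-I)u_i$. Since $2u_i^\top(u_i-u_j)\ge\|u_i\|^2-\|u_j\|^2$,

$$\frac d{d\tau}\,u_i^\top H_iu_i\le-(L|u|^2)_i .$$

Fix $0\le a\le b\le t$, and put $E(\tau)=\int_a^\tau|u|^2$. Integration gives $\dot E+LE+e[u]\le C|u(a)|^2$. Multiply by the nonnegative matrix $P_{t-\tau}$ and integrate again. The first two terms contribute $P_{t-b}E(b)\ge0$, so

$$\int_a^bP_{t-\tau}\,e[u](\tau)\,d\tau\le C\int_0^bP_{t-\tau}\,|u(a)|^2\,d\tau. \tag{12}$$

The function $\dot u$ solves the same equation, so (12) also holds for $\dot u$. Average that inequality over $a\in[b/4,b/2]$. By (11), the average of $|\dot u(a)|^2$ has entries at most $CK^2/b^2$. Thus $\int_{b/2}^bP_{t-\tau}e[Du]\,d\tau$ has entries at most $CK^2b$.

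Summing over $b=t,t/2,\dots$, and also using (12) with $a=0$ and $b=t$, we obtain

$$\frac1t\int_0^tP_{t-\tau}\big(e[u]+K^{-2}e[Du]\big)\,d\tau\le C\mathbf 1, \tag{13}$$

where $\mathbf 1$ is the all-ones vector.

*(iii) Upper bound.* Put $A=(I+Z)^{-1}$ and $f_i=\sigma_iu_{i1}Ae_\nu$. Then $\dot v+(L\otimes A)v=-\dot f$. The inequality $(K\varepsilon)^{2\beta}\le1+K\varepsilon$ implies

$$|f|^2\le CK^{1-2\beta}\big(K^{-1}|u|^2+e[u]\big).$$

The same holds with $Df$ and $Du$. By (11) and (13),

$$\frac1t\int_0^tP_{t-\tau}\big(|f|^2+K^{-2}|Df|^2\big)\,d\tau\le CK^{1-2\beta}\mathbf 1. \tag{14}$$

Since $(A-I)^\nu=0$,

$$\Psi(t):=e^{-tL\otimes A}=\sum_{k<\nu}\frac{(-t)^kL^kP_t}{k!}\otimes(A-I)^k .$$

Lemma VI.1 gives $|\Psi(t)g|^2\le CK^{2\nu-2}P_t|g|^2$ and $|D\Psi(t)g|^2\le CK^{2\nu}P_t|g|^2$.

Let $z(t)=\int_0^t\Psi(t-\tau)f(\tau)\,d\tau$. Then $v(t)=\Psi(t)(v(0)+f(0))-\dot z(t)$. Rescaling the integral to $[0,1]$ before differentiating gives

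$$\dot z(t)=\frac1t\int_0^t\Big((\Psi+D\Psi)(t-\tau)f(\tau)+\Psi(t-\tau)Df(\tau)\Big)d\tau .$$

By Jensen's inequality and (14), $|\dot z(t)|^2\le CK^{2\nu+1-2\beta}\mathbf 1$. The other term of $v$ is $O(K^{\nu-1})$, and $u$ is $O(K^{1/2})$. Therefore $\|y(t)\|_\infty\le CK^{\nu+1/2-\beta}$. ∎

### B. The classification

**Theorem VI.2.** *Let $d\ge2$, and let $\mathcal S$ be a nonempty compact set of definite $d\times d$ matrices with depth $\nu$.*

1. *If $\nu=\infty$, then $cn^\mu\le\Gamma_n\le C\sqrt n$ for some $\mu>0$. Otherwise,*
$$c(\ln n)^{\nu/2}\le\Gamma_n\le C(\ln n)^{\nu/2+1/4}.$$
2. *$\Gamma_n$ is bounded if and only if $\mathcal S$ is simultaneously diagonalizable over $\mathbb R$.*
3. *If $\Gamma_n=(\ln n)^{\alpha+o(1)}$, then $\alpha$ belongs to the set $\mathcal E_d$ in (1). Conversely, for each $\alpha\in\mathcal E_d$, some such $\mathcal S$ has $\Gamma_n=\Theta((\ln n)^\alpha)$.*

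*Proof.* Part 1 combines Theorems IV.1 and V.1.

If $\nu=0$ and the matrices commute, they are simultaneously diagonalizable over $\mathbb R$. Every such diagonalizable set has $\nu=0$, and $\Gamma_n=\Theta(1)$ by Theorem IV.1(3). If $\nu=0$ and the matrices do not commute, then $\Gamma_n=\Theta((\ln n)^{1/4})$ by Theorems IV.1(2) and V.1(3). If $\nu\ge1$, then $\Gamma_n$ is unbounded. This proves part 2.

A finite depth is at most $d-1$. If $\nu=d-1$, all blocks are scalar, so $\Gamma_n=\Theta((\ln n)^{(d-1)/2})$ by Theorems IV.1(3) and V.1(2). Together with the preceding cases, this shows that $\alpha\in\mathcal E_d$.

Conversely, $\{I\}$ gives $\alpha=0$, and $\{H_{\rm a},H_{\rm b}\}$ gives $\alpha=1/4$. The $d\times d$ Jordan block with eigenvalue one is positive definite. It has depth $d-1$ by Lemma III.1, so it gives $\alpha=(d-1)/2$. Theorem VI.1 gives the intervals. Appending an identity block brings each example to dimension $d$ without changing the order of $\Gamma_n$. ∎

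### C. Examples in the plane

For $d=2$, Theorem VI.2 and its proof leave four cases. They cover the planar transformations used in [4].

| Structure of $\mathcal S$ | Example | $\Gamma_n$ |
|---|---|---|
| Diagonal in a common real basis | Axis scalings | $\Theta(1)$ |
| Symmetric in a common real basis, not commuting | $\{H_{\rm a},H_{\rm b}\}$ | $\Theta((\ln n)^{1/4})$ |
| A common real eigenvector, not simultaneously diagonalizable | Nonzero $x$-shears, with or without axis scalings | $\Theta((\ln n)^{1/2})$ |
| All other sets | A definite rotation other than $\pm I$, or a nonzero $x$-shear with a nonzero $y$-shear | $n^{\Theta(1)}$ |

**Example VI.1.** For $0<\varepsilon<1$, consider the positive definite matrices

$$S_1=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad S_2=\begin{bmatrix}1&\varepsilon\\-\varepsilon&3\end{bmatrix}.$$

Each has distinct real eigenvalues, so either one alone gives bounded overshoot. They have no common eigenvector. Any inner product that makes $S_1$ symmetric is diagonal, and no diagonal inner product makes $S_2$ symmetric. Thus $\{S_1,S_2\}$ has infinite depth. An arbitrarily small mismatch between two agent types can therefore turn bounded overshoot into polynomial overshoot.

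## VII. Conclusions

For single-integrator MSC over fixed undirected networks, the depth of a compact set of scaling matrices separates polylogarithmic from polynomial overshoot. A size-independent bound exists only when the algorithm decouples into scalar ones. The attainable logarithmic exponents are exactly those in (1).

Three questions are not settled here. We do not determine the power of $n$ at infinite depth. We give no general formula for the position of a set within its window. Finally, we do not know whether a finite set can have an exponent that is not a multiple of $1/4$.

## Appendix A: Proof of Lemma III.2

(1) We use a classical trace argument for irreducible semigroups; see [15]. Suppose every word has spectral radius at most one. Each $M$ has real trace, so words have determinants of modulus one. All their eigenvalues therefore lie on the unit circle.

Put $\mathcal M$ in complex block triangular form with irreducible diagonal blocks, and restrict to one block. By Burnside's theorem, an irreducible unital complex matrix algebra is the full matrix algebra. Choose a basis $V_1,\dots,V_m$ of this algebra consisting of restricted words. Since $|\operatorname{tr}(UV_j)|\le d$ for every restricted word $U$, these words are bounded. Their determinants have modulus one, so (F1) applies to their closure. The block of every $M$ is then Hermitian in a common basis. Lemma III.1 gives $\nu<\infty$.

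(2) The case $\nu=0$ is trivial, so let $\nu\ge1$. Wedderburn's principal theorem [16] states that a finite-dimensional complex algebra is the direct sum of a subalgebra and its radical. Write $\mathcal A=\mathcal B\oplus\mathcal J$, and let $\pi:\mathcal A\to\mathcal B$ be the projection, which is a unital homomorphism.

As in Lemma III.1, the closure $\mathcal Q$ of $\{\pi(U):U\text{ a word}\}$ is a compact group. It spans $\mathcal B$. Put $X(U)=U\pi(U)^{-1}-I\in\mathcal J$. Then

$$X(UV)\equiv X(U)+\pi(U)X(V)\pi(U)^{-1}\pmod{\mathcal J^2}. \tag{15}$$

For a linear functional $\lambda$ on $\mathcal J$ that vanishes on $\mathcal J^2$, define

$$|X|_\lambda=\max_{Q,Q'\in\mathcal Q}|\lambda(QXQ')|,\qquad h_q(\lambda)=\sup_{U\text{ of length }q}|X(U)|_\lambda .$$

The function $h_q$ is a seminorm and is nondecreasing in $q$. By (15), $h_q(\lambda)\le Cq\|\lambda\|$.

*Step 1: $h_q(\lambda)$ is unbounded for $\lambda\ne0$.* The null space $\mathcal I$ of $|\cdot|_\lambda$ is an ideal of $\mathcal A$ with $\mathcal J^2\subseteq\mathcal I\subsetneq\mathcal J$. Suppose $h_q(\lambda)$ is bounded. Then the words $U=(I+X(U))\pi(U)$ and their inverses are bounded in $\mathcal A/\mathcal I$.

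By (F1), they act unitarily on $\mathcal A/\mathcal I$ by left multiplication, for some inner product. Their span is a faithful copy of $\mathcal A/\mathcal I$ that is closed under adjoints. This contradicts (F2), because $\mathcal J/\mathcal I$ is a nonzero nilpotent ideal.

*Step 2: the growth is linear.* Fix $\lambda\neq0$. Choose an open neighborhood $\mathcal O$ of $I$ in $\mathcal Q$ such that

$$|QXQ^{-1}-X|_\lambda\le\tfrac14|X|_\lambda\qquad(Q\in\mathcal O,\ X\in\mathcal J).$$

By compactness, there is a finite set $\mathcal F$ of words such that every $Q\in\mathcal Q$ satisfies $Q\pi(F)\in\mathcal O$ for some $F\in\mathcal F$. By Step 1, there is a word $V$ with $|X(V)|_\lambda>4\max_{F\in\mathcal F}|X(F)|_\lambda$.

Given a word $U$, choose $F\in\mathcal F$ with $\pi(UF)\in\mathcal O$. By (15),

$$|X(UFV)-X(U)-X(V)|_\lambda\le\tfrac12|X(V)|_\lambda .$$

Starting from $I$ and repeating this step $j$ times gives a word $U$ of length $O(j)$ with $|X(U)|_\lambda\ge\frac j2|X(V)|_\lambda$. Hence $\liminf_qh_q(\lambda)/q>0$.

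The functions $h_q/q$ are uniformly Lipschitz. Compactness of the unit sphere therefore gives

$$h_q(\lambda)\ge cq\|\lambda\|\qquad\text{for all }\lambda\text{ and all large }q. \tag{16}$$

*Step 3: the growth has degree $\nu$.* By Lemma III.1, there are $X_1,\dots,X_\nu\in\mathcal J$ whose product has a nonzero entry. As a function of any one factor, this entry is a linear functional. It vanishes on $\mathcal J^2$, because $\mathcal J^{\nu+1}=0$.

By (16), we can replace the factors one at a time by matrices $Q_jX(U_j)Q_j'$, with $U_j$ of length $q$, so that each replacement multiplies the modulus of the entry by at least $cq$. The final product has norm at least $cq^\nu$.

Expand this product using the definition of $X(U_j)$. Each element of $\mathcal Q$ is a combination, with bounded coefficients, of a fixed basis of words. The product is therefore a combination of words of length at most $\nu q+C$, whose coefficients have bounded total modulus. One of these words has norm at least $cq^\nu$. Padding with identity factors proves the claim for every large length. ∎

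## Appendix B: Proof of Lemma III.4

Near $\xi=0$, the matrix $\imath\log W(\xi)$ is Hermitian and analytic. It vanishes at zero, with derivative $H_{\rm a}+H_{\rm b}$. By Rellich's theorem [17], the eigenvalues and an orthonormal eigenbasis of an analytic Hermitian family in one real variable can be chosen analytically.

If all these eigenvalues were linear in $\xi$, we would have $\operatorname{tr}W(\xi)=\operatorname{tr}e^{-\imath\xi(H_{\rm a}+H_{\rm b})}$. But the coefficient of $\xi^4$ in the difference is

$$\tfrac1{12}\operatorname{tr}\big(H_{\rm a}^2H_{\rm b}^2-(H_{\rm a}H_{\rm b})^2\big)=\tfrac1{24}\|H_{\rm a}H_{\rm b}-H_{\rm b}H_{\rm a}\|_F^2>0,$$

where $\|\cdot\|_F$ is the Frobenius norm. Hence some eigenvalue $\psi$, with eigenvector $\varphi$, satisfies $|\psi''|\ge c$ on an interval in $(0,1)$.

Let $I_j(\tau)$ be the inner integral in (3). Van der Corput's lemma [18] states that $|\int e^{\imath\phi}a|\le C\omega^{-1/2}\int|a'|$ if $\phi$ is real and $|\phi''|\ge\omega$ on an interval containing the support of $a$. Thus $|I_j|\le Cj^{-1/2}$.

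By Plancherel's theorem, $\int|I_j|^2$ is a positive constant independent of $j$. For large $C_1$ and $|\tau|\ge C_1j$, integration by parts gives $|I_j(\tau)|\le C/|\tau|$. Therefore $\int_{|\tau|\le C_1j}|I_j|^2\ge c$ for large $j$. Dividing by $\sup|I_j|$ proves (3). ∎

## Appendix C: Proof of Lemma VI.1

The case $k=0$ is Jensen's inequality. For $k=1$, we use the argument behind Glaeser's inequality for nonnegative functions [19].

Fix $i$ and $t$. Put $p_j(\zeta)=(e^{-\zeta L})_{ij}$ and $h=\frac12t\sin\delta$. Let $b_j$ be the mean of $|p_j|$ on the circle $|\zeta-t|=2h$. The uniform version of Lemma IV.2, applied to initial entries of modulus one, gives $\sum_j|p_j(\zeta)|\le C$ on this circle. Hence $\sum_jb_j\le C$.

Cauchy's formula gives $0<p_j(t)\le b_j$, and $|p_j''|\le4b_j/h^2$ on $[t-h,t+h]$. Let $r=h\sqrt{p_j(t)/b_j}\le h$. Since $p_j(t\pm r)\ge0$, Taylor's formula yields

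$$r|p_j'(t)|\le p_j(t)+2b_jr^2/h^2=3p_j(t).$$

Thus $|p_j'(t)|\le3\sqrt{p_j(t)b_j}/h$. The Cauchy–Schwarz inequality gives

$$\Big|t\sum_jp_j'(t)g_j\Big|^2\le CK^2\sum_jp_j(t)g_j^2,$$

which is the case $k=1$. For $k\ge2$, write $t^kL^kP_t=k^k\big((t/k)LP_{t/k}\big)^k$ and apply this case $k$ times. ∎
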